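# Global Optima of the Error-Gated Hebbian Rule: How Wrong a Power-Law Prior May Be, and Which Sources Are Kept

Claude

*Autonomous unpublished manuscript*

**The error-gated Hebbian rule (EGHR) performs independent component analysis with local plasticity and one broadcast signal. It has been reported to tolerate a wrong source prior, and also a number of outputs that differs from the number of sources. We ask whether it tolerates both at once. We study the global minimizers of its expected cost for priors $\exp(-\lambda|u|^a)$ with $a\ge1$, $a\ne2$, symmetric independent sources, and arbitrary invertible mixing. Given two or more generalized Gaussian sources of exponent $b$ and at least one spare output, the optimum separates the sources if and only if $2<a\le b$ or $b\le a<2$. Otherwise, no separating state is even a local minimum. With $a=4$ and only $N$ outputs, the optimum keeps the $N$ generalized Gaussian sources with the largest exponents, provided that $N$ exponents are at least 4. Finally, a variant with three neuron types sharing one gate separates sub-Gaussian and super-Gaussian sources from each other and from Gaussian noise at every global optimum. It needs enough neurons of each type, with exponents between those of the Gaussian and the sources. Convergence of learning to these optima is not proved.**

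Standard rules for independent component analysis (ICA) require each synapse to know about other synapses [1,2]. Isomura and Toyoizumi removed this requirement with the EGHR, in which a single scalar gates Hebbian plasticity throughout a feedforward layer [3]. They later added a term for principal component analysis (PCA), obtaining the EGHR-β [4], and applied the rule to changing contexts [5]. Two kinds of flexibility make the rule attractive. The number of neurons need not equal the number of sources. In simulations, moreover, the nonlinearity can be varied within the sub- or super-Gaussian family [4].

The supporting theory consists mainly of linear stability analyses in which the extracted sources follow the prior. It leaves open whether the two kinds of flexibility can be combined. It also does not determine which sources are best kept when neurons are scarce, because the stability condition of the ICA term (Eq. (17) of [4]) does not involve the discarded sources. Recent analysis of the EGHR-β concerns its PCA term under Gaussian inputs [6]. Bahroun, Chklovskii and Sengupta proved global optimality for a different gated network, which has plastic lateral connections, as many outputs as sources, and sources of distinct kurtosis [7]. Prior mismatch has been studied extensively for non-local rules with square weight matrices, where the usual guideline is to get the sign of the kurtosis right [8–10]. To our knowledge, the global minimizers of the EGHR cost under a mismatched prior have not been determined.

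Here, we determine them for power-law priors and broad classes of sources. The sign of the kurtosis turns out to be insufficient. With spare neurons, the prior may understate how non-Gaussian the sources are, but it may not overstate this. The matched prior lies exactly on the boundary.

In the following sections, we first give this criterion. We then use it to build a rule for sources of mixed type, and finally identify the sources selected by a narrow network. All proofs are in Methods.

## Results

**The cost function and the source classes.** The inputs are $\mathbf x=A\mathbf s$, with $A$ an invertible $M\times M$ matrix, and the $N$ outputs are $\mathbf u=W\mathbf x=K\mathbf s$. The matrix $K=WA$, with rows $\mathbf k_i$, ranges over all $N\times M$ matrices. The sources are independent and symmetric, with unit variance and finite moments of all orders. Their amplitudes are absorbed in $A$. We write $\langle\cdot\rangle$ for expectation.

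The cost of the EGHR-β is [4]

$$L=(1-\beta)\Big[\tfrac12\operatorname{Var}E-\langle E\rangle\Big]+\frac\beta8\operatorname{Var}\big(|\mathbf u|^2-|\mathbf x|^2\big),\qquad E=-\log p_0(\mathbf u).\tag{1}$$

Take $p_0(\mathbf u)\propto\exp(-\lambda\sum_i|u_i|^a)$. In the ICA term, $\lambda$ only rescales $W$, so we set $\lambda=1/a$. Up to an additive constant, $a^2$ times the ICA term is then the case $a_1=\dots=a_N=a$ of

$$\mathcal L(K)=\tfrac12\operatorname{Var}F-\sum_ia_i\langle|u_i|^{a_i}\rangle,\qquad F=\sum_i|u_i|^{a_i}.\tag{2}$$

Gradient descent on Eq. (2) is

$$\dot W_{ij}\propto-\big\langle(F-\langle F\rangle-a_i)\,g_i(u_i)\,x_j\big\rangle,\qquad g_i(u)=a_i|u|^{a_i-1}\operatorname{sgn}u.\tag{3}$$

With equal exponents this is the EGHR at $\beta=0$. With unequal exponents it remains local and still needs only one broadcast signal.

A source is *regular* if it is uniform, or if its density $p$ is bounded and is positive, nonincreasing and continuously differentiable on $(0,\infty)$. In the latter case, put $T(t)=-tp'(t)/p(t)$. A regular source is

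- *$a$-light* if it is uniform or $T(t)$ is a convex function of $t^a$;
- *$a$-heavy* if it is not uniform and $T(t)$ is a concave function of $t^a$;
- *matched* if $p(s)\propto\exp(-\lambda|s|^a)$ for some $\lambda>0$.

A generalized Gaussian source of exponent $b$ has density proportional to $\exp(-\lambda|s|^b)$, with $b=\infty$ denoting the uniform law. It is $a$-light for $b\ge a$ and $a$-heavy for $b\le a$. The classes are nonparametric; for example, products of $a$-light densities are $a$-light after normalization.

For a source $s_j$ and an exponent $a$, define

$$m_j=\langle|s_j|^a\rangle,\qquad v_j=\operatorname{Var}|s_j|^a,\qquad \alpha_j=\frac{am_j}{v_j},\qquad J_j=\frac{a^2m_j^2}{v_j}.\tag{4}$$

A single neuron that reads only $s_j$ does best with $|u|^a=\alpha_j|s_j|^a$, at cost $-J_j/2$. We call $K$ *unmixed* if every row has at most one nonzero entry. We call it *separating* if, in addition, no column is zero.

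**Spare neurons tolerate only one direction of mismatch.** We start with the original rule.

**Theorem 1.** *Let all neurons have the same exponent $a\ge1$, $a\neq2$.*

*(a) Let $N\ge M$. Suppose that $a>2$ and every source is $a$-light, or that $a<2$ and every source is $a$-heavy. Then the global minimizers of $\mathcal L$ are exactly the separating matrices with $\sum_i|K_{ij}|^a=\alpha_j$ for all $j$.*

*(b) Let $N>M\ge2$, and let no source be matched. Suppose that $a>2$ and every source is $a$-heavy, or that $a<2$ and every source is $a$-light. Then no unmixed matrix is a local minimizer of $\mathcal L$. Global minimizers exist, and each has an output that mixes sources.*

The sources need not be identically distributed. For generalized Gaussian sources with a common exponent $b\in(0,\infty]$, the two parts cover all cases. Thus, for $N>M\ge2$,

$$\text{the global optimum separates the sources}\iff 2<a\le b\quad\text{or}\quad b\le a<2.\tag{5}$$

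For instance, the cubic nonlinearity ($a=4$) succeeds for uniform sources and fails for $b=3$, although both are sub-Gaussian. The Laplace prior succeeds for $b=1/2$ and fails for $b=3/2$, although both are super-Gaussian.

The spare neuron is essential to this failure. For $a=4$ and $b$ slightly below 4, the separating solution is a strict local minimum when $N=M$ (see Methods). After one neuron is added, no separating state is a local minimum.

**One gate can separate sources of both types from Gaussian noise.** Isomura and Toyoizumi noted that extracting super-Gaussian sources from strong noise may need a further mechanism [4]. Unequal exponents in Eq. (3) provide one.

**Theorem 2.** *Fix $1\le a_-<2<a_+$. Suppose that each source is $a_+$-light, $a_-$-heavy or Gaussian. Give it the type $\tau_j=a_+$, $a_-$ or $2$, respectively, and evaluate Eq. (4) at this exponent. Let each neuron have one of these three exponents, with at least as many neurons of each exponent as sources of that type. Then $K$ is a global minimizer of $\mathcal L$ if and only if*

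1. *$K_{ij}=0$ whenever $a_i\ne\tau_j$;*
2. *each neuron with $a_i\ne2$ reads at most one source, and $\sum_i|K_{ij}|^{\tau_j}=\alpha_j$ for every non-Gaussian source;*
3. *the columns of $K$ that belong to Gaussian sources are orthonormal.*

Each source is therefore assigned to the correct population, and the quadratic neurons absorb the Gaussian noise, however large its amplitude. Only upper bounds on the number of sources of each type are needed. There is no whitening stage, no lateral connection, and no estimate of the sign of the kurtosis as in [10]. Any finite collection of generalized Gaussian sources satisfies the distributional hypothesis once $a_-$ and $a_+$ are close enough to 2.

**Which sources are kept when neurons are scarce.** We return to a common exponent $a>2$, and put $g(u)=a|u|^{a-1}\operatorname{sgn}u$. Call a source *noise* if it has the form $\sigma\zeta$, where $\zeta$ is matched with unit variance and $\sigma\ge0$ is independent of $\zeta$ and nonconstant. Noise includes all generalized Gaussians with $b<a$, in particular Gaussian and Laplace sources, and their scale mixtures.

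Call an $a$-light source a *signal* if there is an odd function $\psi$ with

$$\langle s\psi(s)\rangle=1,\qquad \langle\psi(s)|s+y|^a\rangle=\langle g(s+y)\rangle\ \text{ for all }y\in\mathbb R,\qquad 1+\langle\psi^2\rangle<J.\tag{6}$$

The score $\psi=-p'/p$ is one candidate, for which $\langle\psi^2\rangle$ is the Fisher information. We verify Eq. (6) for

- (i) every 4-light source, when $a=4$;
- (ii) generalized Gaussians with $a\le b\le3a-4$, for every $a>2$;
- (iii) uniform sources, when $a=4,6,8,10$.

**Theorem 3.** *Let $a>2$. Suppose that every source is a signal or noise, and that there are at least $N$ signals. Then $K$ is a global minimizer of $\mathcal L$ if and only if its outputs are, in some order, $\pm\alpha_j^{1/a}s_j$ for $N$ distinct signals with the largest values of $J_j$. Ties may be broken arbitrarily.*

The optimum thus ranks the signals by $\langle|s|^{2a}\rangle/\langle|s|^a\rangle^2$, smallest first, regardless of their amplitudes. For generalized Gaussians, $J$ increases strictly with $b$. Hence, for $a=4$ and arbitrary exponents $b_j\in(0,\infty]$, the optimum keeps the $N$ largest exponents whenever at least $N$ of them are 4 or more.

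A small PCA term breaks the remaining ties by amplitude.

**Corollary.** *In Theorem 3, let the signals be identically distributed. As $\beta\downarrow0$, the global minimizers of $L$ approach the set of those minimizers of $\mathcal L$ that carry $N$ signals with the largest column norms $|A\mathbf e_j|$.*

Theorem 3 has no super-Gaussian counterpart. Suppose that at least $N$ sources are Gaussian and the others are scale mixtures of Gaussians. Then, for any exponents, no $K$ has a lower cost than the infimum over read-outs of the Gaussian sources alone. This is why the network in Theorem 2 is given enough neurons to absorb the noise.

## Discussion

The results follow from one decomposition, Eq. (10) below. The cost splits into a constant, the variance of the difference between the gate and an ideal gate, and one mixing penalty per neuron. The variance term has the form of the PCA term in Eq. (1), with a weighted $\ell_a$ energy of the hidden sources in place of $|\mathbf x|^2$. Euclidean energy is preserved by every rotation. For $a\ne2$, the $\ell_a$ energy is preserved only by maps that keep the sources apart.

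The mixing penalty vanishes identically for a matched prior. It is nonnegative when the prior lies between the Gaussian and the sources, and it becomes a reward under the opposite mismatch. An analysis at the matched prior therefore cannot reveal the asymmetry in Eq. (5). In practice, a network of uncertain width should use a deliberately conservative exponent.

Several ingredients come from elsewhere. Integrating by parts to remove the unknown density is the idea of score matching [11]. Certifying optimality one neuron at a time is standard for convex formulations of neural networks [12], and destabilizing a state by splitting a neuron goes back to Fukumizu and Amari [13]. The test function for Theorem 3 follows the variational treatment of the Fisher information of projections in [14]. Sign-change arguments are a familiar tool for moment comparison [15], and the rigidity of $\ell_a$ isometries is due to Banach and Lamperti [16].

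Our theorems concern the expected cost and do not exclude non-global local minima. They do not cover skewed sources, the uniform prior ($a=\infty$) used in the simulations of [4], or fixed $\beta>0$. Theorem 1(b) makes no claim for $N\le M$, and we do not know whether Theorem 3 holds without Eq. (6).

## Methods

We use three classical facts. A variable with a symmetric unimodal density can be written as $rU$, with $U$ uniform on $[-1,1]$ and $r>0$ independent of $U$. Sums of independent symmetric unimodal variables are symmetric unimodal [17]. For $0<\theta<1$, $\exp(-t^\theta)$ is the Laplace transform of a nondegenerate law on $(0,\infty)$ [18].

Setting $t=|s|^{b'}$ and $\theta=b/b'$ in the third fact shows that a generalized Gaussian of exponent $b$ is a nondegenerate scale mixture of one with any exponent $b'>b$. The first fact gives the case $b'=\infty$. This proves the stated examples of noise. It also shows that $J$ increases strictly with $b$, since an independent nonconstant factor strictly increases $\langle|s|^{2a}\rangle/\langle|s|^a\rangle^2$.

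**Two one-dimensional lemmas.** Fix a regular source and an exponent $a\ge1$. Let $\varphi$ be even and continuous, with a continuous, polynomially bounded derivative on $(0,\infty)$. Writing $\varphi(s)-\varphi(0)=\int_0^{|s|}\varphi'$ gives

$$D[\varphi]\equiv\alpha\operatorname{Cov}(|s|^a,\varphi(s))-\langle s\varphi'(s)\rangle=\int_0^\infty H(t)\varphi'(t)\,dt,\tag{7}$$

where

$$H(t)=2\alpha\int_t^\infty(y^a-m)p(y)\,dy-2tp(t).$$

The function $H$ is bounded and decays faster than any power. By Eq. (4), $D[|t|^a]=0$.

**Lemma 1.** *Let $\rho(t)=\varphi'(t)/t^{a-1}$. If the source is $a$-light, then $D[\varphi]\ge0$ for nonincreasing $\rho$ and $D[\varphi]\le0$ for nondecreasing $\rho$. If it is $a$-heavy, these signs are reversed. The inequalities are strict if $\rho$ is strictly monotone and the source is not matched. For a matched source, $D\equiv0$ and $J=a$. For every $a$-light source, $J\ge a$.*

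*Proof.* For a non-uniform source, $H(0+)=H(\infty)=0$ and

$$H'=2pB,\qquad B(t)=T(t)-1-\alpha(t^a-m).$$

If the source is $a$-light, $B$ is convex in $t^a$, so $\{B<0\}$ is an interval. Hence $H$ is nondecreasing, then decreasing, then nondecreasing, where some pieces may be empty. It therefore changes sign at most once, from positive to negative. The same holds for the uniform law on $[-\ell,\ell]$, where

$$H(t)=\frac t\ell\left[\frac{\alpha(\ell^a-t^a)}{a+1}-1\right]\quad\text{for }t<\ell,$$

and $H=0$ beyond $\ell$. For an $a$-heavy source the sign pattern is reversed.

If $H\equiv0$, then $T$ is affine in $t^a$. Boundedness and monotonicity of $p$ force the constant term of $T$ to vanish, so the source is matched. Conversely, for $p\propto\exp(-\lambda|s|^a)$ we have $m=1/(\lambda a)$, $v=1/(\lambda^2a)$ and $\alpha=\lambda a$. These give $B\equiv0$ and $J=a$.

If $H\not\equiv0$, the identity $\int Ht^{a-1}dt=0$ shows that both signs occur. The sign change is then at some $t_0\in(0,\infty)$, and

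$$D[\varphi]=\int_0^\infty H(t)\,t^{a-1}\,[\rho(t)-\rho(t_0)]\,dt.$$

For monotone $\rho$ the integrand has one sign, which proves the inequalities and their strictness. Finally, $H(t)/t\to2p(0+)(J/a-1)$ as $t\downarrow0$. This limit is nonnegative for an $a$-light source. ∎

**Lemma 2.** *Let $Y$ be a linear combination of independent regular sources, possibly zero. Let $c\ge1$, $k\in\mathbb R$ and $\varphi(t)=\langle|kt+Y|^c\rangle$. On $(0,\infty)$ we have $\varphi'\ge0$. If $c\ge2$, then $\varphi'/t^{c-1}$ is nonincreasing and $\varphi'/t$ is nondecreasing. If $c\le2$, both directions are reversed. If $Y$ is a single regular source and $k=1$, then $\varphi'/t$ is polynomially bounded and has a positive finite limit at zero.*

*Proof.* The cases $k=0$ and $Y=0$ are immediate, and otherwise we may rescale to $k=1$. For $y\ge0$ put

$$\omega(y)=\tfrac12\big[(1+y)^{c-1}+\operatorname{sgn}(1-y)|1-y|^{c-1}\big]\ge0.$$

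For $y\ne1$,

$$\omega'(y)=\tfrac{c-1}2\big[(1+y)^{c-2}-|1-y|^{c-2}\big].$$

Thus $\omega$ is nondecreasing for $c\ge2$ and nonincreasing for $c\le2$. At $c=1$ it is a step down from 1 to 0. Symmetry of $Y$ gives

$$\varphi'(t)=c\,t^{c-1}\langle\omega(|Y|/t)\rangle.$$

Writing $Y=rU$ and integrating over $U$ gives

$$\varphi'(t)=\Big\langle\frac{|r+t|^c-|r-t|^c}{2r}\Big\rangle=c\,t\,\Big\langle r^{c-2}\int_0^1\omega(tz/r)\,dz\Big\rangle.$$

These two formulas prove the monotonicity claims. For a regular source, $\langle1/(2r)\rangle=p(0+)<\infty$. The second formula then gives the polynomial bound and the limit $c\langle r^{c-2}\rangle\in(0,\infty)$. ∎

**Decomposition of the cost.** Assign an exponent $\tau_j$ to each source, and evaluate $\alpha_j$, $J_j$ and $D_j$ at that exponent. Define the ideal gate and the mixing penalty by

$$F^*=\sum_j\alpha_j|s_j|^{\tau_j},\qquad R_c(\mathbf k)=\operatorname{Cov}(F^*,|\mathbf k\cdot\mathbf s|^c)-c\langle|\mathbf k\cdot\mathbf s|^c\rangle.\tag{8}$$

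Euler's identity states that $c|\mathbf k\cdot\mathbf s|^c=\sum_js_j\partial_j|\mathbf k\cdot\mathbf s|^c$. Together with independence, it gives

$$R_c(\mathbf k)=\sum_jD_j[\varphi_j],\qquad\varphi_j(t)=\Big\langle\Big|k_jt+\sum_{l\ne j}k_ls_l\Big|^c\Big\rangle.\tag{9}$$

Since $\operatorname{Var}F^*=\sum_jJ_j$, completing the square in Eq. (2) yields

$$\mathcal L(K)=-\frac12\sum_jJ_j+\frac12\operatorname{Var}(F-F^*)+\sum_iR_{a_i}(\mathbf k_i).\tag{10}$$

**Proof of Theorems 2 and 1(a).** Theorem 1(a) is the case of Theorem 2 with only one type of source and neuron.

For every $c\in[a_-,a_+]$, Lemma 2 shows that $\varphi_j'/t^{a_+-1}$ is nonincreasing and $\varphi_j'/t^{a_--1}$ is nondecreasing. Lemma 1 then gives $D_j[\varphi_j]\ge0$ for both non-Gaussian types. A Gaussian source is matched at exponent 2, so it has $D_j\equiv0$ and $\alpha_j=1$. Therefore $R_c\ge0$, and Eq. (10) gives $\mathcal L\ge-\frac12\sum_jJ_j$.

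Matrices satisfying conditions 1–3 exist because there are enough neurons. Each has $F=F^*$, and substitution in Eq. (2) shows that it attains the bound.

Conversely, at a minimizer $F-F^*$ is almost surely constant. Both functions are continuous and vanish at the origin, and $\mathbf s$ has positive density near the origin. Hence $F=F^*$ there. Comparing powers along rays gives, for each of the three exponents $c$,

$$\sum_{i:\,a_i=c}|\mathbf k_i\cdot\mathbf s|^c=\sum_{j:\,\tau_j=c}\alpha_j|s_j|^c\qquad\text{for all }\mathbf s\in\mathbb R^M.\tag{11}$$

Taking $\mathbf s=\mathbf e_j$ gives condition 1 and the column norms. For $c=2$, Eq. (11) gives condition 3. For $c\ne2$, taking $\mathbf s=\mathbf e_j\pm\mathbf e_l$ with $j\ne l$ gives

$$\sum_{i:\,a_i=c}\Big(|K_{ij}+K_{il}|^c+|K_{ij}-K_{il}|^c-2|K_{ij}|^c-2|K_{il}|^c\Big)=0.$$

Each summand is zero if $K_{ij}K_{il}=0$, and otherwise has strictly the sign of $c-2$ [16]. Indeed, for $c>2$ and $yz\ne0$,

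$$|y+z|^c+|y-z|^c\ge2(y^2+z^2)^{c/2}>2|y|^c+2|z|^c,$$

and both inequalities reverse for $c<2$. Thus $K_{ij}K_{il}=0$ for all such $i$, which completes condition 2. ∎

**Proof of Theorem 1(b).** Take $\tau_j=a$ for all $j$, and write $R=R_a$. Lemmas 1 and 2 now give $D_j[\varphi_j]\le0$ for every $j$ and $\mathbf k$.

Fix $j\ne l$, let $\mathbf k=\mathbf e_j+\varepsilon\mathbf e_l$, and put $\Phi(y)=\langle|y+s_j|^a\rangle$. Then $\varphi_l(t)=\Phi(\varepsilon t)$. By Lemma 2 and dominated convergence, there is $C_0>0$ such that, as $\varepsilon\to0$,

$$\frac{D_l[\varphi_l]}{\varepsilon^2}=\int_0^\infty H_l(t)\,t\,\frac{\Phi'(\varepsilon t)}{\varepsilon t}\,dt\longrightarrow\frac{C_0}2D_l[t^2].$$

The limit is strictly negative by Lemma 1, applied with $\rho=2t^{2-a}$. Hence, for some $C>0$ and all small $|\varepsilon|$,

$$R(\mathbf e_j+\varepsilon\mathbf e_l)\le-C\varepsilon^2.\tag{12}$$

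Suppose that an unmixed $K$ is a local minimizer. Then

$$F=\sum_j\gamma_j|s_j|^a,\qquad\mathcal L=\sum_j\big(\tfrac12\gamma_j^2v_j-a\gamma_jm_j\big),$$

with $\gamma_j\ge0$. Rescaling the nonzero columns shows that $\gamma_j\in\{0,\alpha_j\}$.

Define $\widetilde R$ as in Eq. (8), with $F$ in place of $F^*$. Each $\operatorname{Cov}(|s_j|^a,|\mathbf k\cdot\mathbf s|^a)$ is nonnegative, since $\varphi_j$ is nondecreasing in $|t|$. Thus $\widetilde R\le R$. For any other matrix $K'$, with gate $F'$,

$$\mathcal L(K')-\mathcal L(K)=\sum_i\big[\widetilde R(\mathbf k_i')-\widetilde R(\mathbf k_i)\big]+\tfrac12\operatorname{Var}(F'-F).\tag{13}$$

Because $N>M$, one of two cases occurs.

*Case 1. Some row is zero.* By Eq. (12), choose $\mathbf k$ with $R(\mathbf k)<0$, and replace the zero row by $\delta\mathbf k$. Equation (13) equals $\delta^a\widetilde R(\mathbf k)+O(\delta^{2a})$, which is negative for small $\delta>0$.

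*Case 2. Two rows are $w_1\mathbf e_j$ and $w_2\mathbf e_j$, with $w_1w_2\ne0$.* Then $\gamma_j=\alpha_j$, so $\widetilde R(\mathbf e_j)=0$. Choose $l\ne j$ and replace these rows by

$$w_1\big(\mathbf e_j+\varepsilon|w_1|^{-a}\mathbf e_l\big),\qquad w_2\big(\mathbf e_j-\varepsilon|w_2|^{-a}\mathbf e_l\big).$$

The first-order changes in $F$ cancel wherever $s_j\ne0$. Thus $(F'-F)/\varepsilon\to0$ almost surely, with a polynomial bound in $\mathbf s$. It follows that $\operatorname{Var}(F'-F)=o(\varepsilon^2)$. By Eq. (12), the sum in Eq. (13) is at most $-C'\varepsilon^2$ for some $C'>0$. The cost therefore decreases for small $\varepsilon\ne0$.

Both cases contradict local minimality.

Finally, $\operatorname{Var}F$ is continuous in $K$, positive for $K\ne0$, and homogeneous of degree $2a$, whereas $\langle F\rangle$ has degree $a$. So $\mathcal L\to\infty$ as $|K|\to\infty$, and global minimizers exist. ∎

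**The cubic nonlinearity without a spare neuron.** Let $a=4$ and let the sources be identically distributed. Write $\mu_q=\langle|s|^q\rangle$. Equation (9) becomes

$$R(\mathbf k)=12d\sum_{j<l}k_j^2k_l^2,\qquad d=D[t^2]=\alpha(\mu_6-\mu_4)-2.$$

For $N=M$ and $K=\alpha^{1/4}(I+Z)$, we have $F-F^*=4\alpha\sum_{j,l}Z_{jl}s_j^3s_l$ to first order in $Z$. The part of Eq. (10) that is quadratic in $Z$ is therefore at least

$$8\alpha^2v\sum_jZ_{jj}^2+4\alpha\big[2\alpha(\mu_6-\mu_4^2)+3d\big]\sum_{j\ne l}Z_{jl}^2.$$

At $b=4$ we have $d=0$, and the form is positive definite. By continuity of the moments, it remains so for $b$ slightly below 4.

**Proof of Theorem 3.** First suppose that all sources are signals. Let $\psi_j$ satisfy Eq. (6), and put $I_j=\langle\psi_j^2\rangle$. Let $P$ be the orthogonal projector onto the row space of $K$. Then

$$0\le P_{jj}\le1,\qquad\sum_jP_{jj}\le N,\qquad\sum_{l\ne j}P_{jl}^2=P_{jj}(1-P_{jj}).$$

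Consider the test function

$$G=\sum_jP_{jj}\alpha_j(|s_j|^a-m_j)+\sum_{j\ne l}P_{jl}\,\psi_j(s_j)\,s_l.$$

Lemmas 1 and 2, applied to each neuron, give

$$\alpha_j\operatorname{Cov}(F,|s_j|^a)\ge\langle s_j\partial_jF\rangle.$$

Conditioning on all sources except $s_j$ and using Eq. (6) gives

$$\langle F\psi_j(s_j)s_l\rangle=\langle s_l\partial_jF\rangle\qquad(l\ne j).$$

The gradient $\nabla F$ with respect to $\mathbf s$ lies in the row space of $K$. Consequently,

$$\operatorname{Cov}(F,G)\ge\langle\mathbf s^TP\nabla F\rangle=\langle\mathbf s^T\nabla F\rangle=a\langle F\rangle.\tag{14}$$

By independence and parity, the terms of $G$ belonging to different single indices or unordered pairs are uncorrelated. The pair $\{j,l\}$ contributes variance $P_{jl}^2(I_j+I_l+2)$. Hence

$$\operatorname{Var}G=\sum_j\big[P_{jj}^2J_j+P_{jj}(1-P_{jj})(1+I_j)\big].$$

Combining this with Eq. (14) gives

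$$2\mathcal L(K)\ge-\sum_jP_{jj}J_j+\sum_jP_{jj}(1-P_{jj})(J_j-1-I_j)+\operatorname{Var}(F-G).\tag{15}$$

Let $J^*$ be the sum of the $N$ largest $J_j$. The first term is at least $-J^*$ and the other two are nonnegative. The matrices listed in the theorem attain $2\mathcal L=-J^*$.

At any minimizer, the strict inequality in Eq. (6) forces every $P_{jj}$ to be 0 or 1. Thus $P$ projects onto a set $S$ of coordinates. Since $\sum_{j\in S}J_j=J^*$, this set consists of $N$ signals with the largest $J_j$. Also $F-G$ is constant, so $F=\sum_{j\in S}\alpha_j|s_j|^a$. The argument following Eq. (11) shows that the $N$ nonzero columns of $K$ have disjoint supports. There are only $N$ rows, so $K$ has the stated form.

Now allow noise sources $s_j=\sigma_j\zeta_j$, and put $\sigma_j=1$ for signals. Let $\mathcal L_\zeta$ be the cost when each noise source is replaced by its $\zeta_j$. The law of total variance gives

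$$\mathcal L(K)=\big\langle\mathcal L_\zeta(K\operatorname{Diag}[\boldsymbol\sigma])\big\rangle_{\boldsymbol\sigma}+\tfrac12\operatorname{Var}_{\boldsymbol\sigma}\langle F\mid\boldsymbol\sigma\rangle.\tag{16}$$

Each $\zeta_j$ is a signal by (ii), verified below. It has $J=a$, which by Lemma 1 does not exceed the value for any original signal. Adding the $\zeta_j$ therefore leaves $J^*$ unchanged, and $\mathcal L_\zeta\ge-J^*/2$ everywhere.

Suppose that the column of $K$ for a noise source $j$ is nonzero. Then $\langle F\mid\boldsymbol\sigma\rangle$ is an even, strictly convex function of $\sigma_j$, so it is strictly increasing for $\sigma_j\ge0$. Since $\sigma_j$ is nonconstant and independent of the other scales, the last term of Eq. (16) is positive. Minimizers thus have zero noise columns, and the first part of the proof applies. ∎

Equation (16) also proves the remark on super-Gaussian sources. It holds for arbitrary exponents and Gaussian $\zeta_j$. Given $\boldsymbol\sigma$, the output is then a centered Gaussian vector in $\mathbb R^N$, and every such law can be read out from $N$ Gaussian sources.

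**Verification of Eq. (6).** Write $s=rU$, so that $\mu_q=\langle r^q\rangle/(q+1)$ and $\langle r^2\rangle=3$.

*(i)* Let $a=4$ and let $s$ be 4-light. Choose

$$\psi(s)=s+\frac{3-\mu_4}{\mu_6-\mu_4^2}\,(s^3-\mu_4s).$$

Then $\langle s\psi\rangle=1$ and $\langle s^3\psi\rangle=3$. By parity, $\langle\psi f\rangle=\langle f'\rangle$ for every polynomial $f$ of degree at most four. This gives both identities in Eq. (6), and

$$1+\langle\psi^2\rangle=2+\frac{(3-\mu_4)^2}{\mu_6-\mu_4^2}.$$

The Cauchy–Schwarz inequality for $r$ gives $\mu_4\ge9/5$ and $\mu_6\ge25\mu_4^2/21$.

We also have $\mu_4\le3$. This is clear for the uniform law. Otherwise, boundedness of $p$ forces $T(0+)=0$. So $T$ is nondecreasing and convex in $t^4$, hence convex in $t^2$. Lemma 1 at exponent 2 then gives $4/(\mu_4-1)\ge2$. Together these bounds yield

$$1+\langle\psi^2\rangle\le2+\frac{21}4\Big(\frac3{\mu_4}-1\Big)^2\le\frac{13}3.$$

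Lemma 1 at exponent 4 gives $J\ge4$ and $D[t^2]\ge0$. Since $J=4\alpha\mu_4$, the latter means that $J\ge8\mu_4/(\mu_6-\mu_4)$. Three cases remain.

- If $\mu_4\ge2$, then $1+\langle\psi^2\rangle\le2+21/16<4\le J$.
- If $\mu_4<2$ and $\mu_6\le14\mu_4/5$, then $J\ge40/9>13/3$.
- If $\mu_4<2$ and $\mu_6>14\mu_4/5$, then $\mu_6-\mu_4^2>4\mu_4/5\ge36/25\ge(3-\mu_4)^2$. Hence $1+\langle\psi^2\rangle<3<J$.

*(ii)* Take $\psi=-p'/p=|s|^{b-2}s/\mu_b$. Integration by parts gives both identities in Eq. (6), and

$$\langle\psi^2\rangle=\langle\psi'\rangle=\frac{(b-1)\mu_{b-2}}{\mu_b}=\frac{b+1}3\cdot\frac{\langle r^{b-2}\rangle\langle r^2\rangle}{\langle r^b\rangle}<\frac{b+1}3.$$

The last step holds because $b>2$ and $r$ is nonconstant. Thus $1+\langle\psi^2\rangle<(b+4)/3\le a\le J$.

*(iii)* Here $s=\sqrt3\,U$ and $a$ is even. With $Q_n$ denoting the Legendre polynomials, take

$$\psi=3^{-1/2}\sum_{n<a,\ n\text{ odd}}(2n+1)Q_n(U).$$

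Testing against each $Q_n(U)$ shows that $\langle\psi f\rangle=\langle f'\rangle$ for polynomials $f$ of degree at most $a$. Moreover, $\langle\psi^2\rangle=a(a+1)/6$ and $J=2a+1$. The inequality in Eq. (6) therefore holds for $a<11$. ∎

**Proof of the Corollary.** Let $V(K)=\operatorname{Var}(|\mathbf u|^2-|\mathbf x|^2)$. Let $K_\beta$ minimize $L$, and let $K_0$ be any minimizer of $\mathcal L$. Comparing their costs gives

$$0\le\frac{1-\beta}{a^2}\big[\mathcal L(K_\beta)-\mathcal L(K_0)\big]\le\frac\beta8\big[V(K_0)-V(K_\beta)\big].$$

Since $V\ge0$ and $\mathcal L\to\infty$ at infinity, $K_\beta$ stays bounded as $\beta\downarrow0$. Every limit point minimizes $\mathcal L$, and minimizes $V$ among the minimizers of $\mathcal L$.

By Theorem 3, these minimizers have $|\mathbf u|^2=\alpha^{2/a}\sum_{j\in S}s_j^2$ for a set $S$ of $N$ signals. For them,

$$V=\text{const}-2\alpha^{2/a}(\mu_4-1)\sum_{j\in S}|A\mathbf e_j|^2,$$

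which is smallest when $S$ has the largest column norms. ∎

## References

1. Bell, A. J. & Sejnowski, T. J. An information-maximization approach to blind separation and blind deconvolution. *Neural Comput.* **7**, 1129–1159 (1995).
2. Amari, S., Cichocki, A. & Yang, H. H. A new learning algorithm for blind signal separation. *Adv. Neural Inf. Process. Syst.* **8**, 757–763 (1996).
3. Isomura, T. & Toyoizumi, T. A local learning rule for independent component analysis. *Sci. Rep.* **6**, 28073 (2016).
4. Isomura, T. & Toyoizumi, T. Error-gated Hebbian rule: a local learning rule for principal and independent component analysis. *Sci. Rep.* **8**, 1835 (2018).
5. Isomura, T. & Toyoizumi, T. Multi-context blind source separation by error-gated Hebbian rule. *Sci. Rep.* **9**, 7127 (2019).
6. Yamada, T. A frame-theoretic criterion for three-factor learning rules, with Oja's subspace rule as a worked case. arXiv:2604.02849 (2026).
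7. Bahroun, Y., Chklovskii, D. B. & Sengupta, A. M. A normative and biologically plausible algorithm for independent component analysis. *Adv. Neural Inf. Process. Syst.* **34** (2021).
8. Amari, S., Chen, T.-P. & Cichocki, A. Stability analysis of learning algorithms for blind source separation. *Neural Netw.* **10**, 1345–1351 (1997).
9. Liu, Z.-Y., Chiu, K.-C. & Xu, L. One-bit-matching conjecture for independent component analysis. *Neural Comput.* **16**, 383–399 (2004).
10. Lee, T.-W., Girolami, M. & Sejnowski, T. J. Independent component analysis using an extended infomax algorithm for mixed subgaussian and supergaussian sources. *Neural Comput.* **11**, 417–441 (1999).
11. Hyvärinen, A. Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* **6**, 695–709 (2005).
12. Bach, F. Breaking the curse of dimensionality with convex neural networks. *J. Mach. Learn. Res.* **18**(19), 1–53 (2017).
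13. Fukumizu, K. & Amari, S. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Netw.* **13**, 317–327 (2000).
14. Artstein, S., Ball, K., Barthe, F. & Naor, A. Solution of Shannon's problem on the monotonicity of entropy. *J. Amer. Math. Soc.* **17**, 975–982 (2004).
15. Eskenazis, A., Nayar, P. & Tkocz, T. Sharp comparison of moments and the log-concave moment problem. *Adv. Math.* **334**, 389–416 (2018).
16. Lamperti, J. On the isometries of certain function-spaces. *Pacific J. Math.* **8**, 459–466 (1958).
17. Dharmadhikari, S. & Joag-Dev, K. *Unimodality, Convexity, and Applications*, Ch. 1. Academic Press (1988).
18. Feller, W. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edn, Ch. XIII. Wiley (1971).
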